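# Vanishing Dependency Bias in Model-based Control of Bounded-degree Networks with Short-range Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized model-based reinforcement learning predicts a network with one local model per agent. If the true dynamics lie at total variation distance $\xi$ from a product of local dynamics, the return guarantee of Ma et al. pays a dependency bias of order $\xi/(1-\gamma)^2$, where $\gamma$ is the discount factor. This price does not fall as the number of agents $n$ grows. Here we improve that guarantee for the same rollouts, in finite systems with local policies and averaged local rewards. Suppose that the transition noise has a fixed correlation range; the transition probabilities may still depend on every agent. At a fixed discount, we prove that the bias is $O\big(\sqrt{L/n}\big)$ on graphs of subexponential growth, where $L=\log\frac1{1-\xi}$. On all bounded-degree graphs it vanishes whenever $L=o(n)$, so $\xi$ may even tend to one. For full-length rollouts on tori of even side with $\gamma\ge1/2$, we determine the worst-case bias jointly in $n$, $\xi$, $\gamma$ and the noise range $\rho\ge1$, up to constants depending only on the dimension. The lower bound also shows that some restriction on the noise is necessary.

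## Introduction

Controllers for traffic and power networks cannot afford a joint model of all their agents. A scalable alternative lets each agent predict its own next state from its neighborhood and trains local policies on the resulting rollouts [1,2]. This works well when transitions factorize, because influence then travels only one hop per step [3]. Real networks, however, share disturbances and react to distant agents. The return predicted by local models is then biased even if every model is trained perfectly.

Ma et al. [1] quantified this effect through $\xi$-dependent systems, whose transitions lie within total variation distance $\xi$ of a factorized system. Extending the branched-rollout analysis of Janner et al. [4], their Corollary 1 charges $2r_{\max}\gamma\xi/(1-\gamma)^2$ for dependence. This is the rate of the simulation lemma [5], whose optimal form for unstructured systems is due to Lobel and Parr [6]. Approximate factorization [7] likewise incurs a bias linear in the factorization error. A recent analysis of multi-agent world models [8, Proposition 4.2] pays linearly for the distance between the joint transition and the product of its marginals.

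These guarantees have two limitations in large networks. (1) They gain nothing from averaging the reward over many agents. (2) They need the joint distance to be small, although weak local dependence, repeated across a network, drives this distance towards one. The bound of [1] exceeds the whole range of returns once $\xi>(1-\gamma)/(2\gamma)$.

Here we remove both limitations for systems with short-range noise. Firstly, we prove a return bound for every finite $\xi$-dependent system with $\xi<1$. For state rewards it is never worse than that of [1], and under short-range noise it is governed by $L/n$. Secondly, we prove a matching lower bound on tori, using models whose one-agent predictions are exact. Thirdly, we determine the leading constant to within a factor $\sqrt2$ on graphs with uniform and sufficiently slow growth. Finally, we give a weaker bound for correlations that only decay with distance.

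Our proofs build on several known ideas. The principle that a subexponentially small overlap with a product law constrains averages underlies the blowing-up lemma [9]. Its transportation form uses relative entropy, which $\xi$ does not control. Kontorovich [10] showed that the distance between product laws dominates, up to a constant and truncation at one, the Euclidean norm of the marginal distances. We need a variance-sensitive form of this fact, which we derive by the argument used for Fefferman's martingale inequality [11]. We also use the coloring of dependent sums [12] and the total-variance argument of model-based learning [13,14]. Our contribution is the resulting return bound and its sharpness.

## Decentralized Model Rollouts

We analyze the rollouts of [1] without changing the algorithm. A policy $\pi_D$ collects data in the real system $p$. A new policy $\pi$ is then evaluated in a product $\hat p$ of local models.

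**Branched rollout.** Fix a length $T\in\{0,1,\dots,\infty\}$. To predict the reward at time $t$, run $\pi_D$ in $p$ for $t_0=\max\{t-T,0\}$ steps, and then run $\pi$ in $\hat p$ for $t-t_0$ steps. The discounted sum of these expected rewards is $\eta^{branch}[\pi]$. The choice $T=\infty$ is the full-length, or vanilla, rollout.

**The bound to be improved.** Corollary 1 of [1] reads

$$|\eta^p[\pi]-\eta^{branch}[\pi]|\le 2E_T+\frac{2r_{\max}\gamma}{(1-\gamma)^2}\,\xi. \tag{1}$$

The term $E_T$, defined in Eq. (2), collects the local model errors and policy shifts. We keep this term and replace the second one, which remains when the models have converged.

## Results

We summarize the consequences here. Formal statements are in Methods, and all proofs are in the Supplementary Information. Throughout, $\xi<1$ and

$$L=\log\frac1{1-\xi},\qquad \psi=\min\{L,\sqrt L\}.$$

Both quantities are approximately $\xi$ when $\xi$ is small.

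**Network size.** Fix the discount, the maximum degree and the noise range. The dependency bias tends to zero whenever $1-\xi=e^{-o(n)}$. Under subexponential growth it is $O(\sqrt{L/n})$ (Corollary 1). For fixed $\xi>0$, the dependency term in (1) is constant in $n$.

**Noise range.** Consider $d$-dimensional tori of even side, with noise range $\rho\ge1$ and fixed $\gamma\ge1/2$. The worst-case bias of vanilla rollouts tends to zero if and only if

$$L\min\{1,\rho^d/n\}\to0$$

(Theorem 2). If one shock can reach the whole network, the unstructured rate of [6] is optimal up to constants.

**Leading constant.** Let $\Phi$ be the standard normal distribution function. On a ring, with $\xi$, $\rho$ and $\gamma$ fixed and $n\to\infty$, the worst-case bias of vanilla rollouts is asymptotically between $1/\sqrt2$ and $1$ times

$$\frac{r_{\max}\gamma}{(1-\gamma)^2}\cdot\frac{\Phi^{-1}\big((1+\xi)/2\big)}{\sqrt n}$$

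(Theorem 3). This expression does not involve the noise range.

## Discussion

Under short-range noise, dependence is better measured by $L/n$ than by $\xi$. Distant regions provide independent evidence against a factorized model. If the joint laws still overlap, most regions must be predicted accurately, and an averaged reward is insensitive to the few that are not.

The results have limits. They concern expected returns and do not address sampling error. We have not tested the noise assumption on the benchmarks of [1], and the gain may require large $n$ when $\gamma$ is close to one. Our lower bounds use large local state spaces, so better bounds may hold for small ones. Matching bounds at every finite $n$ are proved only on tori.

## Methods

### Networked MDP

There are $n$ agents on an undirected graph $\mathcal G$. Let $N_i^k$ be the set of agents within distance $k$ of $i$, and let $N_i=N_i^1$. Let $(b_k)$ be a nondecreasing sequence with $|N_i^k|\le b_k$ for all $i$.

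Local state and action spaces are finite. Policies are local, meaning that $\pi(a|s)=\prod_i\pi_i(a_i|s_{N_i})$. The reward is $r(s)=\frac1n\sum_i r_i(s_i)$, with $r_i\in[0,r_{\max}]$. For an arbitrary fixed initial law, the return under a kernel $p$ is

$$\eta^p[\pi]=\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s^t),\qquad 0<\gamma<1.$$

**Remark 1.** Models and policies that read $\kappa$ hops are covered by passing to the $\kappa$-th power of $\mathcal G$. Rewards $r_i(s_i,a_i)$ are covered by storing the last reward in the local state. This coordinate is a deterministic function of $(s_i,a_i)$, so it changes none of the assumptions below. The upper bounds then hold with $T+1$ in place of $T$ and an extra factor $1/\gamma$.

### ξ-dependent Systems and Their Noise

**Definition 1** ([1]). *An independent networked system (INS) is a kernel of the form $\bar p(s'|s,a)=\prod_i\bar p_i(s_i'|s_{N_i},a_i)$. A kernel $p$ is $\xi$-dependent, with reference INS $\bar p$, if $D_{TV}(p(\cdot|s,a),\bar p(\cdot|s,a))\le\xi$ for all $(s,a)$.*

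The learned model $\hat p$ is an INS. Put

$$\varepsilon_{m_i}=\max_{s_{N_i},a_i}D_{TV}(\bar p_i,\hat p_i),\qquad \varepsilon_{\pi_i}=\max_{s_{N_i}}D_{TV}(\pi_{D,i},\pi_i),$$

$$E_T=\frac{r_{\max}}{1-\gamma}\sum_{i=1}^n\Big[\varepsilon_{m_i}\sum_{0\le k<T}\gamma^{k+1}\frac{|N_i^k|}{n}+\varepsilon_{\pi_i}\sum_{k\ge T}\gamma^{k+1}\frac{|N_i^k|}{n}\Big]. \tag{2}$$

**Definition 2.** *For an integer $\rho\ge0$, the kernel $p$ has noise range $\rho$ if, under each law $p(\cdot|s,a)$, the next states of any two sets of agents at distance greater than $\rho$ are independent.*

This condition does not restrict how $p$ depends on $(s,a)$. For example, a mean-field system with independent noise has range zero. To cover all systems in one statement, we use a more flexible notion.

**Definition 3.** *A law $P$ on joint states has a $(c,m)$-splitting at radius $k$ if the agents can be partitioned into groups of size at most $m$, each given one of $c$ colors, with the following property. Among the groups $g$ of any one color, the sets $N_g^k=\bigcup_{i\in g}N_i^k$ are disjoint and their states are mutually independent under $P$.*

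*A kernel $p$ has profile $(c_k,m_k)_{k\ge0}$ if every $p(\cdot|s,a)$ has a $(c_k,m_k)$-splitting at every radius $k$.*

Every kernel has profile $(1,n)$. A kernel of noise range $\rho$ has profile $(b_{2k+\rho},1)$: color the agents greedily so that agents of equal color are more than $2k+\rho$ apart.

### Monotonic Model-based Improvement

**Theorem 1.** *Let $p$ be $\xi$-dependent, with $\xi<1$ and profile $(c_k,m_k)$. Define*

$$A_t=\sum_{k<t}c_k\min\{m_k,b_k\},\qquad B_t=\sum_{k<t}c_km_k,$$

$$\delta_t=\min\Big\{1-(1-\xi)^t,\ \ 12\psi\sqrt{\frac{A_t}{n}}+14L\,\frac{B_t}{n}\Big\}.$$

*Then, for all local policies $\pi,\pi_D$ and every rollout length $T$,*

$$|\eta^p[\pi]-\eta^{branch}[\pi]|\le E_T+2r_{\max}\sum_{t\ge1}\gamma^t\delta_t. \tag{3}$$

*For $T=\infty$, the factor $2$ can be omitted.*

Since $\delta_t\le t\xi$ and $\sum_t t\gamma^t=\gamma/(1-\gamma)^2$, the bound (3) implies (1). An update improves the true return whenever $\eta^{branch}[\pi]-\eta^p[\pi_D]$ exceeds the right side of (3).

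**Corollary 1.** *If $p$ also has noise range $\rho$, then (3) holds with*

$$\delta_t\le\min\Big\{1,\ 26\sqrt{L\,t\,b_{2t+\rho}/n}\Big\}. \tag{4}$$

*For fixed $\gamma$, $\rho$ and maximum degree, the dependency term therefore tends to zero whenever $L=o(n)$. It is $O(r_{\max}\sqrt{L/n})$ if $(b_k)$ does not depend on $n$ and*

$$\sum_{t\ge1}\gamma^t\sqrt{t\,b_{2t+\rho}}<\infty. \tag{5}$$

Condition (5) holds under subexponential growth. It also holds at maximum degree $\Delta$ if $\gamma(\Delta-1)<1$.

**Remark 2.** The learned model itself may serve as the reference INS. Then $\varepsilon_{m_i}=0$, and $1-\xi$ is a lower bound on the overlap between $p$ and $\hat p$. For fixed $\gamma$, $\rho$ and maximum degree, an overlap of $e^{-o(n)}$ therefore makes vanilla rollouts asymptotically exact, uniformly over local policies. The best local policy in the model is then asymptotically optimal among local policies in the real system.

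### Sharpness of the Dependency Bias

Let $\mathcal B(\mathcal G,\xi,\rho)$ be the supremum of $|\eta^p[\pi]-\eta^{\bar p}[\pi]|/r_{\max}$. It is taken over all finite state and action spaces, rewards, initial laws, local policies, and pairs $(p,\bar p)$ as in Definition 1 for which $p$ has noise range $\rho$. This is the worst-case error of a vanilla rollout whose local model errors are zero.

**Theorem 2.** *Let $\mathcal G$ be the nearest-neighbor torus $(\mathbb Z/\ell\mathbb Z)^d$, with $\ell\ge4$ even and $n=\ell^d$. Let $\rho\ge1$, $0<\xi<1$ and $1/2\le\gamma<1$. Define*

$$\theta_t=\min\Big\{1,\ \psi\sqrt{t\min\{1,t^d/n\}}+L\,t\min\{1,(t+\rho)^d/n\}\Big\}.$$

*There is a constant $C_d$, depending only on $d$, such that*

$$C_d^{-1}\sum_{t\ge1}\gamma^t\theta_t\ \le\ \mathcal B(\mathcal G,\xi,\rho)\ \le\ C_d\sum_{t\ge1}\gamma^t\theta_t.$$

*The lower bound holds even if $\bar p$ is required to be the product of the exact one-agent marginals of $p$.*

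The first term in $\theta_t$ comes from weak correlations present everywhere. The second comes from rare shocks shared by a region. Only the second depends on $\rho$.

**Theorem 3.** *Fix $0<\xi<1$, $\rho\ge0$, $\gamma$, and a sequence $(b_k)$ satisfying (5). Let $\mathcal G_n$ be graphs on $n\to\infty$ agents with $|N_i^k|\le b_k$. Put $z=\Phi^{-1}((1+\xi)/2)$ and $v_t=\sum_{k<t}b_k$. Then*

$$\limsup_{n\to\infty}\sqrt n\,\mathcal B(\mathcal G_n,\xi,\rho)\le z\sum_{t\ge1}\gamma^t\sqrt{v_t}.$$

*Suppose also that, for each $k$, all radius-$k$ balls have size exactly $b_k$ once $n$ is large. Then*

$$\liminf_{n\to\infty}\sqrt n\,\mathcal B(\mathcal G_n,\xi,\rho)\ge \frac z{\sqrt2}\sum_{t\ge1}\gamma^t\sqrt{v_t}.$$

On a ring, $b_k=2k+1$ and $v_t=t^2$, which gives the expression in Results.

### Incorporating Long-range Correlations

Let $\chi_k$ be the supremum of $\frac1n\mathrm{Var}_{p(\cdot|s,a)}\big(\sum_if_i\big)$ over all $(s,a)$ and all $[0,1]$-valued functions $f_i$ of the next states in $N_i^k$.

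**Theorem 4.** *For every $\xi$-dependent system with $\xi<1$, inequality (3) also holds with $\delta_t$ replaced by*

$$\min\Big\{1,\ \sqrt{\frac{\xi}{(1-\xi)n}}\sum_{k<t}\big(\sqrt{\chi_k}+\sqrt{b_k}\big)\Big\}.$$

*For fixed $\xi$, $\gamma$ and maximum degree, the dependency term thus tends to zero if $\chi_k=o(n)$ for each $k$.*

On bounded-degree graphs, the last condition holds whenever the covariances of such local functions tend uniformly to zero with distance, however slowly.

## Supplementary Information

We normalize $r_{\max}=1$ and write $Pf$ for the expectation of $f$ under $P$. We use three published facts.

- **Khinchin's inequality** [15]. For independent fair signs $\epsilon_g$ and real numbers $x_g$, we have $(\sum_g x_g^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_g\epsilon_gx_g|$.
- **The Bretagnolle–Huber inequality** [16]. We have $D_{TV}(P,Q)\le\sqrt{1-e^{-\mathrm{KL}(P\|Q)}}$.
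- **A central limit theorem** [17]. Let $F$ be a sum of $n$ uniformly bounded variables that have a dependency graph of uniformly bounded degree. If $\mathrm{Var}(F)/n\to\sigma^2$, then $(F-\mathbb EF)/\sqrt n$ converges in law to $N(0,\sigma^2)$. The case $\sigma=0$ follows from Chebyshev's inequality.

### 1. Comparing two product laws

Let $P=\bigotimes_gP_g$ and $Q=\bigotimes_gQ_g$ be finite products with $D_{TV}(P,Q)\le\xi<1$. Put $M_g=(P_g+Q_g)/2$. On its support, define $u_g=(P_g-Q_g)/(P_g+Q_g)$, so that

$$P_g=(1+u_g)M_g,\qquad Q_g=(1-u_g)M_g.$$

In this section $\mathbb E$ refers to $\bigotimes_gM_g$, under which the $u_g$ are independent and centered. Let $S=(\sum_gu_g^2)^{1/2}$ and $\lambda=\mathbb ES$.

**Lemma 1.** *We have $\lambda^2\le2L$ and $\lambda\le5L$. In particular, $\lambda\le5\psi$ and $\lambda+\lambda^2\le7L$.*

*Proof.* Put $\nu=\sum_g\mathbb Eu_g^2$. Then

$$1-\xi\le\sum_x\min\{P(x),Q(x)\}\le\sum_x\sqrt{P(x)Q(x)}=\prod_g\mathbb E\sqrt{1-u_g^2}\le e^{-\nu/2}.$$

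Hence $\lambda^2\le\nu\le2L$. If $\xi>1/8$, then $L>1/8$, and so $\lambda\le\sqrt{2L}\le4L$.

Now suppose $\xi\le1/8$. Since $L\le\xi/(1-\xi)$, we have $\nu\le16\xi/7\le2/7$. Define

$$Z=\frac12\Big(\prod_g(1+u_g)-\prod_g(1-u_g)\Big)=\sum_{|I|\text{ odd}}\ \prod_{g\in I}u_g.$$

Then $\mathbb E|Z|=D_{TV}(P,Q)\le\xi$. Products over distinct sets $I$ are orthogonal, so

$$\mathbb E\Big(Z-\sum_gu_g\Big)^2\le\sum_{j=3,5,\dots}\frac{\nu^j}{j!}\le\frac{\nu^3}5\le(0.6\,\xi)^2.$$

It follows that $\mathbb E|\sum_gu_g|\le1.6\,\xi$. Khinchin's inequality and symmetrization of independent centered variables give

$$\lambda\le\sqrt2\,\mathbb E\Big|\sum_g\epsilon_gu_g\Big|\le2\sqrt2\,\mathbb E\Big|\sum_gu_g\Big|\le5\xi\le5L.\qquad\square$$

**Lemma 2.** *Let $f_g$ be a $[0,1]$-valued function of the $g$-th factor, and put $\sigma^2=\sum_g\mathrm{Var}_{Q_g}f_g$. Then*

$$\sum_g|P_gf_g-Q_gf_g|\le10\psi\sigma+14L.$$

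*Proof.* Put $h_g=f_g-Q_gf_g$, so that $|h_g|\le1$, and let $D=\sum_g\mathbb E|u_gh_g|$. Since $P_gf_g-Q_gf_g=2\mathbb E[u_gh_g]$, the left side is at most $2D$. Also,

$$\sum_g\mathbb Eh_g^2=\sum_g\big(Q_gh_g^2+\mathbb E[u_gh_g^2]\big)\le\sigma^2+D.$$

Let $S_g$ be $S$ with the $g$-th square omitted. It is independent of $h_g$, and $S_g\le S\le S_g+|u_g|$. Therefore

$$\mathbb E[Sh_g^2]\le\lambda\,\mathbb Eh_g^2+\mathbb E|u_gh_g|.$$

Two applications of Cauchy–Schwarz now yield

$$D^2\le\Big(\mathbb E\Big[S\Big(\sum_gh_g^2\Big)^{1/2}\Big]\Big)^2\le\lambda\sum_g\mathbb E[Sh_g^2]\le\lambda^2\sigma^2+(\lambda^2+\lambda)D.$$

Thus $D\le\lambda\sigma+\lambda^2+\lambda$, and Lemma 1 completes the proof. $\square$

### 2. One transition of the network

Let $Q$ be a product law over agents, and let $f_i\in[0,1]$ depend only on the states in $N_i^k$. For every set $g$ of agents,

$$\mathrm{Var}_Q\Big(\sum_{i\in g}f_i\Big)\le\min\{|g|,b_k\}\sum_{i\in g}\mathrm{Var}_Qf_i. \tag{6}$$

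The factor $|g|$ follows from Cauchy–Schwarz. For the factor $b_k$, reveal the agents' states one at a time. The $j$-th martingale difference of $f_i$ vanishes unless $i\in N_j^k$, so at most $b_k$ of these differences are nonzero for each $j$. Apply Cauchy–Schwarz to their sum, and then add over $j$ using orthogonality.

**Lemma 3.** *Suppose also that $P$ has a $(c,m)$-splitting at radius $k$ and that $D_{TV}(P,Q)\le\xi$. Then*

$$\sum_i|Pf_i-Qf_i|\le10\psi\Big(c\min\{m,b_k\}\sum_i\mathrm{Var}_Qf_i\Big)^{1/2}+14Lcm.$$

*Proof.* Replacing $f_i$ by $1-f_i$ where necessary, assume that $Pf_i\ge Qf_i$ for all $i$. For each group, put $F_g=\sum_{i\in g}f_i$.

Fix a color. On the union of its sets $N_g^k$, the marginals of $P$ and $Q$ are both products over $g$, and their distance is at most $\xi$. Lemma 2, applied to the functions $F_g/m$, gives

$$\sum_g(PF_g-QF_g)\le10\psi\Big(\sum_g\mathrm{Var}_QF_g\Big)^{1/2}+14Lm,$$

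where the sums run over the groups of that color. Add over the $c$ colors, and apply Cauchy–Schwarz and (6). $\square$

### 3. Accumulation along a rollout

**Lemma 4.** *Consider two processes with the same initial law that use the same local policy at each step $\tau=0,\dots,t-1$. Let their kernels be $p_\tau$ and $q_\tau$. Suppose that each $q_\tau$ is an INS, and that at each step either $p_\tau=q_\tau$ or $(p_\tau,q_\tau)=(p,\bar p)$, with $p$ as in Theorem 1. Then the difference $\Gamma$ of their expected rewards at time $t$ satisfies $|\Gamma|\le\delta_t$.*

*Proof.* Maximal coupling at each step keeps the processes equal with probability at least $(1-\xi)^t$. This gives $|\Gamma|\le1-(1-\xi)^t$, the bound of [6].

For the other bound, let $U_{i,\tau}(s)$ be the expected value of $r_i(s_i^t)$ in the $q$-process started from $s$ at time $\tau$. By backward induction, it lies in $[0,1]$ and depends only on the states in $N_i^{t-\tau}$.

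Let $\mathbb E$ refer to the $p$-process. Write $P_\tau=p_\tau(\cdot|s^\tau,a^\tau)$ and $Q_\tau=q_\tau(\cdot|s^\tau,a^\tau)$. Since $U_{i,\tau}(s^\tau)=\mathbb E[Q_\tau U_{i,\tau+1}\mid s^\tau]$, telescoping gives

$$\Gamma=\frac1n\sum_{\tau<t}\mathbb E\sum_i(P_\tau-Q_\tau)U_{i,\tau+1}. \tag{7}$$

Define

$$y=\frac1n\sum_{\tau<t}\sum_i\mathbb E\,\mathrm{Var}_{Q_\tau}U_{i,\tau+1},\qquad X=10\psi\sqrt{A_t/n},\qquad Y=14LB_t/n.$$

Apply Lemma 3 at radius $k=t-1-\tau$ to each step with $p_\tau\ne q_\tau$. The other steps contribute zero. Jensen's inequality and Cauchy–Schwarz over $\tau$ give

$$|\Gamma|\le R:=X\sqrt y+Y.$$

To bound $y$, put $W_{i,\tau}=(U_{i,\tau}-\frac12)^2\in[0,\frac14]$. The map $u\mapsto(u-\frac12)^2$ is $1$-Lipschitz on $[0,1]$, so it does not increase variances. The right side of (7), with $W$ in place of $U$, is therefore also at most $R$ in absolute value. Moreover,

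$$Q_\tau W_{i,\tau+1}=\mathrm{Var}_{Q_\tau}U_{i,\tau+1}+\big(Q_\tau U_{i,\tau+1}-\tfrac12\big)^2.$$

Averaging the last square over the action and using Jensen's inequality, we obtain

$$\mathbb EW_{i,\tau+1}(s^{\tau+1})-\mathbb EW_{i,\tau}(s^\tau)\ge\mathbb E\,\mathrm{Var}_{Q_\tau}U_{i,\tau+1}+\mathbb E(P_\tau-Q_\tau)W_{i,\tau+1}.$$

Summing over $\tau$ and averaging over $i$ yields

$$y\le\tfrac14+R. \tag{8}$$

If $R\le1$, then $y\le5/4$, and so $|\Gamma|\le R\le\frac{\sqrt5}2X+Y$. If $R>1$, then $y\le\frac54R^2$, and so $R\le R(\frac{\sqrt5}2X+Y)$. In that case $|\Gamma|\le1\le\frac{\sqrt5}2X+Y$. Since $5\sqrt5<12$, the lemma follows. $\square$

### 4. Proofs of Theorem 1 and Corollary 1

Fix $t$, let $t_0=\max\{t-T,0\}$, and compare the expected rewards at time $t$ of four processes.

| Process | Steps $\tau<t_0$ | Steps $t_0\le\tau<t$ |
|---|---|---|
| I | $\pi$ in $p$ | $\pi$ in $p$ |
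| II | $\pi$ in $\bar p$ | $\pi$ in $\bar p$ |
| III | $\pi_D$ in $\bar p$ | $\pi$ in $\hat p$ |
| IV | $\pi_D$ in $p$ | $\pi$ in $\hat p$ |

Process I is the real system, and process IV is the branched rollout. By Lemma 4, I and II differ by at most $\delta_t$, and so do III and IV. For $T=\infty$, III and IV coincide.

After averaging over actions, the state kernels of II and III are products of local kernels. At step $\tau$, put $k=t-1-\tau$. Their $j$-th factors are within $\varepsilon_{m_j}$ of each other if $k<T$, and within $\varepsilon_{\pi_j}$ otherwise. Call this bound $\varepsilon_{j,k}$.

Telescope as in (7). The function $U_{i,\tau+1}$ depends only on $N_i^k$, and total variation is subadditive over products. Hence II and III differ by at most

$$\frac1n\sum_{k<t}\sum_i\sum_{j\in N_i^k}\varepsilon_{j,k}=\sum_{k<t}\sum_j\varepsilon_{j,k}\frac{|N_j^k|}n.$$

Multiply by $\gamma^t$ and sum over $t$, using $\sum_{t>k}\gamma^t=\gamma^{k+1}/(1-\gamma)$. The result is $E_T$, which proves Theorem 1.

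For Corollary 1, use the profile $(b_{2k+\rho},1)$. Then $A_t=B_t\le t\,b_{2t+\rho}$. With $x=L\,t\,b_{2t+\rho}/n$, we get

$$\delta_t\le\min\{1,12\sqrt x+14x\}\le\min\{1,26\sqrt x\}.$$

The remaining claims follow by dominated convergence and by summation. $\square$

### 5. Proof of Theorem 2

Here $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$. We take $b_k=|N_i^k|$ and $v_t=\sum_{k<t}b_k$. A radius-$k$ ball contains a cube of side $\min\{\ell,2\lfloor k/d\rfloor+1\}$ and has at most $(2k+1)^d$ points. Therefore

$$t\min\{n,t^d\}\lesssim v_t\lesssim t\min\{n,t^d\}. \tag{9}$$

**Upper bound.** Fix $k$ and put $w=2k+\rho+1$. If $\ell<2w$, leave each coordinate cycle whole. Otherwise, cut it into $2\lfloor\ell/(2w)\rfloor$ arcs of lengths between $w$ and $2w$, and color the arcs alternately.

Products of arcs form groups with at most $2^d$ colors. Distinct groups of equal color are more than $2k+\rho$ apart. Thus $p$ has the profile $c_k=2^d$, $m_k=\min\{n,(2w)^d\}$. It follows that $A_t\lesssim v_t$ and $B_t\lesssim t\min\{n,(t+\rho)^d\}$. By (9), $\delta_t\lesssim\theta_t$, and Theorem 1 gives the upper bound.

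**A recording system.** Each agent has a single action and emits a random symbol $\omega_j^\tau$ at every step $\tau$. Symbol vectors at different steps are independent. Fix a horizon $H$. At time $t\le H$, the state of agent $i$ consists of $t$ and the symbols

$$\{\omega_j^\tau:\ 0\le\tau<t,\ \mathrm{dist}(i,j)\le t-1-\tau\}.$$

This record is a function of the previous states in $N_i$ and the agent's own new symbol. Extend that function arbitrarily to unreachable inputs. After time $H$, the state is constant and the reward is zero. Up to time $H$, the reward may be any $[0,1]$-valued function of the record.

If the symbols are independent across agents, this system is an INS. For two laws of the symbol vector, the corresponding kernels are no farther apart in total variation than the laws. The kernels also inherit the noise range and any equality of one-agent marginals.

Pair each agent whose first coordinate is even with its next neighbor in that coordinate. A pair that meets $N_i^k$ lies in $N_i^{k+1}$. At time $t+1\le H$, each agent therefore holds at least $v_t/2$ complete pairs of simultaneous symbols. We set the rewards at times $0$ and $1$ to zero.

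**Weak correlations.** Under $\bar p$, let the symbols be independent fair signs. Under $p$, let the pairs be independent, each with law $(1+\zeta\omega\omega')/4$, where $\zeta=\min\{1,\psi/(3\sqrt n)\}$. The one-agent marginals agree, and the noise range is one.

The relative entropy between the two symbol laws is at most $n\zeta^2\le\psi^2/9$. This is at most $\log\frac1{1-\xi^2}$. Indeed, for $L\le2$ we have $\log\frac1{1-\xi^2}\ge\xi^2\ge L^2/9$. For $L>2$ we have $\log\frac1{1-\xi^2}\ge L-\log2\ge L/9$. By the Bretagnolle–Huber inequality, $p$ is $\xi$-dependent.

Suppose an agent holds $K$ complete pairs. Their products $\omega\omega'$ are independent signs, with mean $\zeta$ under $p$ and mean zero under $\bar p$. Let $1-e^{-L'}$ be the distance between these two laws of $K$ signs, allowing $L'=\infty$. Lemma 2, applied to the indicators of $+1$, gives

$$K\zeta/2\le5L'\sqrt K+14L',\qquad\text{so}\qquad L'\ge\zeta\sqrt K/38.$$

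Let the reward be the indicator of an event that attains this distance. Since $K\ge v_t/2$, Eq. (9) shows that the reward gap at time $t+1$ is

$$\gtrsim\min\Big\{1,\ \psi\sqrt{t\min\{1,t^d/n\}}\Big\}. \tag{10}$$

**Shared shocks.** Partition the torus into $J$ boxes, each a union of pairs. If $\rho<4d$, use the pairs themselves. Otherwise, put $w=\min\{\ell/2,\lfloor\rho/(4d)\rfloor\}$. Cut each cycle into arcs consisting of between $w$ and $2w$ consecutive sets $\{2j,2j+1\}$, and take products of arcs.

In both cases the boxes have diameter at most $\rho$, and their sizes differ by a factor of at most $2^d$. Also, $1/J\gtrsim\min\{1,\rho^d/n\}$.

Under $\bar p$, let the symbols be independent and uniform on an alphabet of size $\Lambda$. Under $p$, shock each box independently at each step with probability $1-e^{-L/J}$. All agents in a shocked box emit one common uniform symbol, and all other symbols are independent and uniform.

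The one-agent marginals agree, and $p$ has noise range $\rho$. At each step, no box is shocked with probability $e^{-L}=1-\xi$. Hence $p$ is $\xi$-dependent.

Reward an agent if its record contains a pair with equal symbols. Under $\bar p$, this has probability at most $nH/\Lambda$. Each ball $N_i^k$ meets at least $\max\{1,2^{-d}Jb_k/n\}$ boxes. By time $t+1$, an agent has therefore inspected a complete pair from at least $\max\{t,2^{-d}Jv_t/n\}$ distinct combinations of box and step. Its expected reward under $p$ is at least

$$1-\exp\Big(-L\max\Big\{\frac tJ,\frac{v_t}{2^dn}\Big\}\Big)\gtrsim\min\big\{1,\ L\,t\min\{1,(t+\rho)^d/n\}\big\}. \tag{11}$$

**Conclusion.** Weight the gaps by $\gamma^{t+1}\ge\gamma^t/2$ and sum over $1\le t<H$. Let $\Lambda\to\infty$ and then $H\to\infty$. The right sides of (10) and (11) add up to at least $\theta_t$. One of the two constructions therefore gives $\mathcal B\gtrsim\sum_t\gamma^t\theta_t$. $\square$

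The criterion in Results follows from this theorem. If $L\min\{1,\rho^d/n\}\to0$, then $\psi^2/n\le L/n\to0$, and every $\theta_t$ tends to zero. Conversely, $\theta_1\to0$ forces $L\min\{1,\rho^d/n\}\to0$.

### 6. Proof of Theorem 3

**One step.** Fix $k$. Let $P$ have range $\rho$, let $Q$ be a product law with $D_{TV}(P,Q)\le\xi$, and let $F=\sum_if_i$ with $f_i$ as in Section 2. We claim that, uniformly over these choices,

$$|PF-QF|\le2z\sqrt{\mathrm{Var}_QF}+o(\sqrt n). \tag{12}$$

Apply Lemma 3 at radius $3k+\rho$ to indicators of events that attain the local distances. It shows that the distances between the marginals of $P$ and $Q$ on $N_i^{3k+\rho}$ sum, over $i$, to $O(\sqrt n)$.

If $\mathrm{dist}(i,j)>2k+\rho$, then $f_i$ and $f_j$ are independent under both laws. Otherwise, both are functions of the states in $N_i^{3k+\rho}$, and their two covariances differ by at most three times the distance on that ball. Each $i$ has at most $b_{2k+\rho}$ such partners $j$. Hence

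$$|\mathrm{Var}_PF-\mathrm{Var}_QF|=O(\sqrt n).$$

By Lemma 3 and (6), both $(PF-QF)/\sqrt n$ and $\mathrm{Var}_QF/n$ are bounded. If (12) failed, they would converge along some sequence to limits $\mu$ and $\sigma^2$ with $|\mu|>2z\sigma$.

Under both laws, joining agents at distance at most $2k+\rho$ gives a dependency graph for the $f_i$ of bounded degree. By the central limit theorem, $(F-QF)/\sqrt n$ would converge to $N(0,\sigma^2)$ under $Q$ and to $N(\mu,\sigma^2)$ under $P$. Thresholding at $\mu/2$ would give

$$\xi\ge2\Phi\big(|\mu|/(2\sigma)\big)-1>2\Phi(z)-1=\xi,$$

where the second expression is read as $1$ if $\sigma=0$. This contradiction proves (12).

**Upper bound.** Fix $t$, and use the notation of Lemma 4 with $(p_\tau,q_\tau)=(p,\bar p)$ at every step. Substituting (12) and (6) into (7) gives

$$|\Gamma|\le2z\sqrt{v_t\,y/n}+o(n^{-1/2}).$$

Since $X,Y\to0$, inequality (8) gives $y\le\frac14+o(1)$. Thus $\sqrt n\,|\Gamma|\le z\sqrt{v_t}+o(1)$, uniformly over systems. By (4) and (5), dominated convergence applies to the discounted sum over $t$.

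**Lower bound.** Use the recording system of Section 5, which is defined on any graph. Fix $0<z'<z$. Let the symbols be independent signs, with mean zero under $\bar p$ and mean $\zeta=2z'/\sqrt n$ under $p$. Unlike in Theorem 2, the marginals now differ, as Definition 1 allows.

The likelihood ratio is increasing in the sum of the $n$ signs. The classical central limit theorem therefore shows that the distance between the symbol laws tends to $2\Phi(z')-1<\xi$. So $p$ is $\xi$-dependent for large $n$.

For large $n$ and $1\le t\le H$, each agent holds $v_t$ signs. Let $\Sigma$ be their sum, and pay the reward $(1+\mathrm{sgn}\,\Sigma)/2$. Expanding the density $\prod(1+\zeta\omega)$ of these signs shows that the reward gap is

$$\frac\zeta2\,\mathbb E_{\bar p}|\Sigma|+O(\zeta^2)\ \ge\ \frac{z'}{\sqrt n}\sqrt{\frac{v_t}2}-O(1/n),$$

by Khinchin's inequality. Sum with weights $\gamma^t$ and multiply by $\sqrt n$. Then let $n\to\infty$, $H\to\infty$ and $z'\uparrow z$, in that order. $\square$

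### 7. Proof of Theorem 4

We use a known mean–variance inequality [18] and include its short proof. Let $w=D_{TV}(P,Q)\le\xi$, and write

$$P=(1-w)P_0+wP',\qquad Q=(1-w)P_0+wQ'$$

for probability laws $P_0,P',Q'$. The law of total variance gives $\mathrm{Var}_PF\ge w(1-w)(P'F-P_0F)^2$. Hence

$$|PF-P_0F|=w\,|P'F-P_0F|\le\sqrt{\frac{w}{1-w}\mathrm{Var}_PF}.$$

The same holds for $Q$, so

$$|PF-QF|\le\sqrt{\frac\xi{1-\xi}}\Big(\sqrt{\mathrm{Var}_PF}+\sqrt{\mathrm{Var}_QF}\Big).$$

Apply this to each nonzero term of (7), with $F=\sum_iU_{i,\tau+1}$ and $k=t-1-\tau$. Here $\mathrm{Var}_PF\le n\chi_k$ by definition, and $\mathrm{Var}_QF\le nb_k$ by (6). This proves Lemma 4 with the new value of $\delta_t$. The argument of Section 4 then gives (3), and the limit statement follows by dominated convergence. $\square$
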